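# Lower Bounds for All Frank–Wolfe-Type Methods on Strongly Convex Sets in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound for all Frank–Wolfe-type methods. These are the methods that call the linear minimization oracle at gradients, and whose query points and output lie in the convex hull of the starting point and the earlier answers. Step sizes, memory and corrective steps are unrestricted. For smooth, strongly convex objectives with sufficiently large condition number $\kappa$, the error over a strongly convex set after $T$ calls can be $\Omega_\kappa(T^{-2-O(1/\log\kappa)})$. The hard instance has dimension growing with $T$, a non-quadratic objective, and a nonsmooth feasible set within one percent of a ball. Thus, in dimension-free guarantees valid for every $\kappa$, no such method improves on the exponent $2$ of Garber and Hazan, although methods with arbitrary query directions attain exponent $4$. The loss in the exponent cannot be removed: for every $\kappa$, we give a Frank–Wolfe-type method attaining any exponent below $2+\frac4\pi\arctan\kappa^{-1/2}$.

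## 1. Introduction

The Frank–Wolfe (FW) algorithm (Frank & Wolfe, 1956) solves

$$\min_{x\in\mathcal X}f(x)\tag{$\mathcal P$}$$

using gradients of $f$ and a linear minimization oracle (LMO) for $\mathcal X$. If $f$ is smooth and both $f$ and $\mathcal X$ are strongly convex, its error after $T$ calls is $O(T^{-2})$ (Garber & Hazan, 2015). Halbey et al. (2026) proved that this is tight for exact line search and short steps, already for a quadratic over a disk.

Their example cannot cover other step sizes, because two suitably chosen steps solve it exactly. They asked whether FW variants can do better. Since then, Pokutta (2026b) has shown that methods with arbitrary LMO directions have optimal rate $T^{-4}$, while fully corrective FW remains at $T^{-2}$. These results leave the best exponent of the FW family itself between $2$ and $4$. We use the following description of that family, taken from Pokutta (2026a).

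**Definition 1.** A *FW-type method* starts at $x_0\in\mathcal X$. In round $t=0,1,\dots$, it chooses $u_t\in\operatorname{conv}\{x_0,v_0,\dots,v_{t-1}\}$ and receives $v_t=\operatorname{LMO}(\nabla f(u_t))$. After $T$ rounds, it outputs a point of $\operatorname{conv}\{x_0,v_0,\dots,v_{T-1}\}$.

This includes FW with any step sizes, as well as the away-step, pairwise, fully corrective and minimum-norm-point variants (see Lacoste-Julien & Jaggi, 2015). It does not include methods that pass averages of gradients to the LMO.

We show that the optimal exponent of this family depends on the condition number. It is always larger than $2$, and it tends to $2$ as $\kappa\to\infty$.

**Contributions.**

1. For all integers $k\ge2$ and $T\ge1$ and every $\kappa\ge6400k^2$, we construct one instance and one starting point on which every FW-type method has error $\Omega_k(T^{-2-6/\ln k})$ after $T$ calls (Theorem 7). This holds even if the method is randomized or knows the whole instance. The dimension is $O(kT^{1+1/\log_2k})$.
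2. For every $\kappa$, we give a FW-type method with predetermined weights that attains any exponent below $2+\frac4\pi\arctan\kappa^{-1/2}$ in every dimension (Theorem 8). It uses the problem constants and the target accuracy.
3. For quadratic objectives, a modification attains exponent $4$ up to logarithms (Proposition 9). A lower bound like ours therefore needs a non-quadratic objective.

We have not optimized constants. The exponent in Theorem 7 drops below $4$ at $k=21$, which corresponds to $\kappa\approx3\cdot10^6$.

**Related Works.** Table 1 lists the closest results. Grimmer & Liu (2026) introduced strongly convex sets whose LMO reveals one coordinate per call. Their sets shrink with $T$, so their bound has order $T^{-4}$ at fixed curvature. Like them, we intersect balls to obtain a thresholding oracle. Our sets do not shrink, and our construction also uses the nonlinearity of $\nabla f$.

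FW is dual to mirror descent (Bach, 2015). Dragomir et al. (2022) showed that Bregman methods cannot be accelerated under relative smoothness alone, and their example motivated ours. It does not keep the condition number of the mirror map bounded as $T$ grows, which is the main difficulty here. We also use the staircase maximum of Nemirovsky & Yudin (1983), smoothed in the spirit of Guzmán & Nemirovski (2015).

Our upper bounds use the multipliers of Zames & Falb (1968) with exponential weights, as in Lessard et al. (2016). Proposition 9 adapts Nesterov's extrapolation. Accelerated dual methods also underlie the $T^{-4}$ upper bounds of Grimmer & Liu (2026) and Pokutta (2026b).

*Table 1. Error after $T$ LMO calls, with condition number and set curvature fixed.*

| | Methods | Error |
|---|---|---|
| Garber & Hazan (2015) | FW, line search or short steps | $O(T^{-2})$ |
| Halbey et al. (2026) | the same, any $d\ge2$ | $\Omega(T^{-2})$ |
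| Pokutta (2026b) | fully corrective FW | $\Omega(T^{-2})$ |
| Pokutta (2026b) | arbitrary LMO directions, large $d$ | $\Theta(T^{-4})$ |
| **Theorem 7** | all FW-type methods, large $d$ and $\kappa$ | $\Omega(T^{-2-O(1/\log\kappa)})$ |
| **Theorem 8** | one FW-type method, any $d$ | $O(T^{-2-\Omega(1/\sqrt\kappa)})$ |

**Preliminaries.** Throughout, $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $x^*$ solves $(\mathcal P)$. We write $\operatorname{LMO}(y)\in\arg\min_{v\in\mathcal X}\langle y,v\rangle$.

A set is *$\alpha$-strongly convex* if it is an intersection of closed balls of radius $\alpha$, or equivalently of radii at most $\alpha$. Such a set has diameter at most $2\alpha$. It also satisfies (Goncharov & Ivanov, 2017)

$$\mathcal X\subset B_\alpha\big(\operatorname{LMO}(y)+\alpha y/\|y\|\big)\qquad(y\ne0).\tag{1}$$

Proofs are in the appendix, in the order of the statements.

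## 2. Model Problem Setup

Our instance is a perturbation of the problem of projecting onto a ball. Fix integers $k\ge2$ and $J\ge1$, and put

$$\beta=\frac1{8k},\qquad\delta=4\beta^2,\qquad m=\frac{\beta^2}8,\qquad R=\frac{180}m,\qquad N=k(20k)^{J-1}.$$

Only $N$ depends on $J$.

**Coordinates.** A *group* is an ordered list of $k$ *nodes* of the same height. There is one top group, of height $J$. Nodes of height $1$ are leaves. Every node of height $j\ge2$ has two child groups of height $j-1$:

- a *weak* group $W$, with gain $\rho_W=4\beta$ and threshold $\tau_W=0$;
- a *strong* group $U$, with gain $\rho_U=2$ and threshold $\tau_U=3$.

Let $\pi(G)$ be the parent node of a non-top group $G$. Top nodes have weight $E_\nu=1/k$. A node $\nu$ in any other group $G$ has weight $E_\nu=\rho_GE_{\pi(G)}/(20k)$. The children of a node have at most $9/80$ of its weight in total, so

$$\sum_\nu E_\nu\le\frac{80}{71}.\tag{2}$$

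We use one coordinate per node and one extra coordinate $o$, with unit vector $e_o$. Norms, balls and gradients in Sections 2–4 refer to

$$\langle z,z'\rangle=z_oz'_o+\sum_\nu E_\nu z_\nu z'_\nu.$$

A diagonal rescaling turns this into the standard inner product.

**The objective.** Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. Define $\psi$ and $\varphi$ by

$$\psi'=\chi,\qquad\varphi''(u)=m+(1-m)\chi(|u|-5),\qquad\psi(0)=\varphi(0)=\varphi'(0)=0.$$

Let $\bar z_G$ be the mean of $z_\nu$ over $\nu\in G$, and set

$$F(z)=\frac{z_o^2}2+\sum_\nu E_\nu\varphi(z_\nu)-\sum_{\nu\in\mathrm{top}}E_\nu z_\nu+\sum_{G\ne\mathrm{top}}\frac{\rho_GE_{\pi(G)}}2\,\psi\Big(z_{\pi(G)}-\frac{\bar z_G}{10}-\tau_G\Big).$$

The objective is the homogeneous extension of $F$ from the sphere of radius $R$:

$$f(rz)=r^2F(z)\qquad(r\ge0,\ \|z\|=R).$$

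The *switch* of a group is $\theta_G=\chi(z_{\pi(G)}-\bar z_G/10-\tau_G)\in[0,1]$, with $\theta_{\mathrm{top}}=1$.

**Lemma 2 (Objective).** *The function $f$ is $6$-smooth and $\frac m2$-strongly convex, and $F(z)\ge\frac12\|z\|^2-9\|z\|$. For $x=rz$ with $r>0$ and $\|z\|=R$, write $\nabla f(x)=-rp$. Then $\|p+z\|\le39$. Moreover, there is a number $\zeta$ with $|\zeta|\le m/6$ such that, for every group $G$ and every $\nu\in G$,*

$$p_\nu=\theta_G-\varphi'(z_\nu)-\zeta z_\nu-2\beta\theta_W-\theta_U.\tag{3}$$

*Here $W,U$ are the child groups of $\nu$, and the last two terms are absent for a leaf.*

In particular, the condition number is at most $12/m=6144k^2$ for every $J$. We call $p_\nu$ the *force* on $\nu$.

**The feasible set.** For a vector $c$, define the *scores* of nodes and of groups $G=(\nu_1,\dots,\nu_k)$ recursively:

$$S_\nu=|c_\nu|+4\beta S_W+2S_U,\qquad S_G=\max\Big\{0,\ \max_{1\le b\le k}(S_{\nu_b}-b\delta)\Big\}.\tag{4}$$

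For a leaf, $S_\nu=|c_\nu|$. Let $H(c)=S_{\mathrm{top}}$. This function is convex, nonnegative and nondecreasing in every $|c_\nu|$, and $H(0)=0$.

Put $\sigma=m/N$, $\Lambda=20R/\sigma$ and $\mathcal B=\{c: c_o=0,\ |c_\nu|\le2\text{ for all }\nu\}$. Define

$$K=\Big\{v:\ \tfrac12\|v\|^2+\langle c,v\rangle-\sigma H(c)\le\tfrac12R^2\ \text{ for all }c\in\mathcal B\Big\},$$

$$\mathcal X=\Lambda(K-Re_o)-Re_o,\qquad x_0=-Re_o.$$

**Lemma 3 (Set and oracle).** *The set $\mathcal X$ is $\alpha$-strongly convex for $\alpha=\Lambda(R+1)$. It contains $x_0$ and a ball of radius $0.99\alpha$, and all its points have norm at least $R$.*

*Let $x\ne0$, with $p$ as in Lemma 2. There are $s\in[0.9,1.1]$ and $c\in\mathcal B$ such that*

$$\operatorname{LMO}(\nabla f(x))=\Lambda(v-Re_o)-Re_o,\qquad v=sp-c,$$

*and the following hold.*

- *(a) $\min\{2,\ s|p_\nu|-m\}\le|c_\nu|\le s|p_\nu|$ for every node $\nu$.*
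- *(b) If $|c_\nu|<2$ and small changes of $c_\nu$ alone do not change $H(c)$, then $v_\nu=0$.*
- *(c) $\sigma H(c)\le\langle v,c\rangle$.*

## 3. Controlling All Trajectories

The offsets $b\delta$ in (4) make the oracle prefer the earlier nodes of a group. To see the next node, a method must lower the score of the current one by $\delta$. It can lower the force by increasing the node's coordinate. However, this switches on the child groups, which restore the score until the method has worked through them as well.

To make this precise, we give each node a *label*. The $b$-th node of a group $G$ of height $j$ has label

$$\ell(\nu)=\ell(\pi(G))+(b-1)k^{j-1},$$

where the first term is $0$ for the top group. Let

$$V_t=\{x:\ x_\nu=0\text{ whenever }\ell(\nu)\ge t\}.$$

A node of height $j$ is *open at time $t$* if $\ell(\nu)+k^{j-1}>t$.

**Proposition 4 (Open nodes keep their score).** *Let $x\in V_t\setminus\{0\}$, and let $s,c$ be as in Lemma 3. If $\nu\in G$ is open at time $t$, then its score at $c$ satisfies*

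$$S_\nu\ge s\theta_G-3\beta^2.$$

Both child groups are needed. The offsets make a group lose up to $\beta$, which is about $k$ times what a node may lose. With the strong group alone, this loss would grow from level to level. The weak group switches on first and covers it. Its own loss is multiplied by the gain $4\beta$, so it is only of order $\beta^2$. The same constants therefore work at every height.

Since $3\beta^2<\delta$, an open node hides its successor.

**Proposition 5 (Invariant subspaces).** *For every integer $t\ge0$ and every $x\in V_t\setminus\{0\}$, we have $\operatorname{LMO}(\nabla f(x))\in V_{t+1}$.*

## 4. Lower Bound

It remains to show that $V_T$ contains no good feasible point. The force on the last top node equals $1$ as long as its subtree is untouched. At the optimizer, that force must be small.

**Lemma 6.** *If $T\le(k-1)k^{J-1}$, then $f(x)-f(x^*)\ge\frac1{24k}$ for every $x\in\mathcal X\cap V_T$.*

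Each additional level multiplies the horizon by $k$ and the radius $\alpha$ by only $20k$. This gives the main result.

**Theorem 7 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$ and $T\ge1$ be integers, let $L,\alpha>0$, and let $0<\mu\le L/(6400k^2)$. In some dimension $d\le9kT^{1+1/\log_2k}$ there exist*

- *an $\alpha$-strongly convex set $\mathcal X$ containing a ball of radius $0.99\alpha$,*
- *an $L$-smooth, $\mu$-strongly convex function $f$, and*
- *a point $x_0\in\mathcal X$,*

*such that the output $\hat x$ of every FW-type method started at $x_0$ satisfies, after $T$ rounds,*

$$f(\hat x)-f(x^*)\ \ge\ \frac{c_0}{k^{15}}\cdot\frac{L\alpha^2}{T^{2+6/\ln k}}.$$

The proof does not use how the query points are chosen. It also applies if each round contains arbitrarily many parallel queries. Tie-breaking plays no role, since all oracle answers are unique.

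The diameter of these sets is at least $1.98\alpha$. Hence the algorithm of Pokutta (2026b, Theorem 3.1) has error $O_\kappa(L\alpha^2T^{-4})$ on the same instances. For $k\ge21$, every FW-type method is therefore polynomially suboptimal among LMO methods.

## 5. Upper Bound

We now show that the exponent in Theorem 7 cannot be replaced by $2$ for any fixed $\kappa$. FW with a constant step gives an atom of age $n$ a weight proportional to $q^n$. We multiply this weight by a factor of order $n^a$, which acts as a fractional amount of momentum.

**Algorithm 1.** The inputs are $x_{\mathrm{in}}\in\mathcal X$, $a\ge0$, $q\in(0,1)$, $\eta>0$ and $T$.

1. Set $x_0=\operatorname{LMO}(\nabla f(x_{\mathrm{in}}))$, and $v_t=x_0$ for all $t<0$.
2. For $t=0,\dots,T$, set
$$x_t=\sum_{n\ge0}w_nv_{t-1-n},\qquad w_n=(1-q)^{1+a}\binom{n+a}{n}q^n.\tag{5}$$
If $\|\nabla f(x_t)\|\le\eta$, return $x_t$. Otherwise set $v_t=\operatorname{LMO}(\nabla f(x_t))$.
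3. Return $v_T$.

The weights are positive and sum to one. So this is a FW-type method with at most $T+2$ calls.

**Theorem 8 (Upper bound).** *Let $\mathcal X$ be $\alpha$-strongly convex, let $0<\varepsilon\le L\alpha^2/8$, and let $0\le a<\frac2\pi\arctan\kappa^{-1/2}$. Put*

$$\xi=\sin\big(2\arctan\kappa^{-1/2}-\pi a\big),\quad\eta=\sqrt{2\mu\varepsilon},\quad Q=\frac{2L\alpha}{\xi\eta},\quad q=1-Q^{-1/(1+a)}.$$

*With $T=\lceil7Q^{1/(1+a)}\ln Q\rceil$, Algorithm 1 returns a point with error at most $\varepsilon$. For fixed $L,\mu,\alpha,a$, it uses $O(\varepsilon^{-1/(2+2a)}\log(1/\varepsilon))$ calls as $\varepsilon\to0$.*

**Proposition 9 (Quadratic objectives).** *If in addition $f$ is quadratic, a FW-type method reaches error $\varepsilon\le L\alpha^2/8$ with $O\big((\kappa L\alpha^2/\varepsilon)^{1/4}\log(\kappa L\alpha^2/\varepsilon)\big)$ calls.*

Let $\omega(\kappa)$ be the supremum of the exponents $\omega$ for which FW-type methods, given $L,\mu,\alpha,T$, can guarantee error $C(\kappa,\omega)L\alpha^2T^{-\omega}$ in all dimensions and from all starting points. Theorems 7 and 8 immediately give the following.

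**Corollary 10.** *For every $\kappa\ge1$ we have $\omega(\kappa)\ge2+\frac4\pi\arctan\kappa^{-1/2}$. For $\kappa\ge25600$ we have*

$$\omega(\kappa)\le2+\frac6{\ln\lfloor\sqrt\kappa/80\rfloor}.$$

*In particular, $\omega(\kappa)>2$ for all $\kappa$, and $\lim_{\kappa\to\infty}\omega(\kappa)=2$.*

## 6. Conclusion and Future Work

Among dimension-free guarantees that hold for every condition number, the exponent $2$ of vanilla FW is optimal for the whole FW-type family. For each fixed condition number it can be improved polynomially. Conditioning thus changes the optimal exponent of FW-type methods, whereas for general LMO methods it changes only the constant.

**Future work.** We have located $\omega(\kappa)-2$ between the orders $\kappa^{-1/2}$ and $1/\log\kappa$, and its true order remains open. We do not know whether $\omega(\kappa)<4$ for every $\kappa>1$. Finally, our hard sets are not smooth, and Theorem 7 makes no claim about smooth sets or fixed dimension.

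## References

- Bach, F. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., and Bolte, J. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Q.*, 1956.
- Garber, D. and Hazan, E. Faster rates for the Frank–Wolfe method over strongly-convex sets. *ICML*, 2015.
- Goncharov, V. V. and Ivanov, G. E. Strong and weak convexity of closed sets in a Hilbert space. In *Operations Research, Engineering, and Cyber Security*. Springer, 2017.
- Grimmer, B. and Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
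- Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B., and Pokutta, S. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
- Lacoste-Julien, S. and Jaggi, M. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.
- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Nemirovsky, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Pokutta, S. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026a.
- Pokutta, S. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026b.
- Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

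## A. Model Problem Setup

**Proof of Lemma 2.** *Bounds on $F$.* Since $E_\nu=\rho_GE_{\pi(G)}/(20k)$, the gradient in the weighted inner product is

$$(\nabla F)_o=z_o,\qquad(\nabla F)_\nu=\varphi'(z_\nu)-\theta_G+2\beta\theta_W+\theta_U\quad(\nu\in G).\tag{6}$$

We have $|\varphi'(u)-u|\le6$, and the switch terms in (6) sum to at most $9/8$ in absolute value. By (2),

$$\|\nabla F(z)-z\|\le9.$$

Integrating from $F(0)=0$ gives the stated lower bound on $F$.

For a direction $h$, the $\psi$-terms contribute to $\langle h,\nabla^2Fh\rangle$ a nonnegative amount that is at most

$$\sum_{G\ne\mathrm{top}}\rho_GE_{\pi(G)}\Big(h_{\pi(G)}-\frac{\bar h_G}{10}\Big)^2\le\frac65\sum_{G\ne\mathrm{top}}\rho_GE_{\pi(G)}\Big(h_{\pi(G)}^2+\frac{\bar h_G^2}{20}\Big)\le\frac65\Big(\frac94+1\Big)\|h\|^2.$$

The first inequality is Cauchy–Schwarz. The second uses $\rho_W+\rho_U\le9/4$ and $\rho_GE_{\pi(G)}\bar h_G^2/20\le\sum_{\nu\in G}E_\nu h_\nu^2$. Since $m\le\varphi''\le1$, we obtain $mI\preceq\nabla^2F\preceq5I$.

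Let $e(z)=2F(z)-\langle\nabla F(z),z\rangle$. Then $e(0)=0$ and $\nabla e=\nabla F-\nabla^2F\,z$. The $o$-coordinate of $\nabla e$ vanishes. Its other coordinates arise from (6) by two replacements:

- $\varphi'(u)$ becomes $\varphi'(u)-u\varphi''(u)$, which has absolute value at most $6$.
- Each non-top switch $\chi(u-\tau)$ becomes $\chi(u-\tau)-u\chi'(u-\tau)$. This has absolute value at most $8$, because $\chi'(u-\tau)\ne0$ requires $0\le u\le4$.

Each coordinate is therefore at most $6+8+9=23$ in absolute value. By (2), $\|\nabla e\|\le30$, and hence $|e(z)|\le30\|z\|$.

*Homogenization.* For $x\ne0$, put $r=\|x\|/R$ and $z=x/r$, and let $\Pi$ be the orthogonal projection onto $z^\perp$. Then $\nabla r=z/R^2$, and the derivative of $z$ is $\Pi/r$. With $\zeta=e(z)/R^2$, differentiation gives

$$\nabla f(x)=r\big(\nabla F(z)+\zeta z\big),$$

$$\nabla^2f(x)h=\nabla^2F(z)h+\zeta h+\frac{\langle z,h\rangle\nabla e(z)+\langle\Pi\nabla e(z),h\rangle z}{R^2}.$$

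Here $|\zeta|\le30/R=m/6$. This proves (3) and $\|p+z\|\le9+30$.

The two Hessians differ by at most $90/R=m/2$ in operator norm. Hence $\frac m2I\preceq\nabla^2f\preceq6I$ away from the origin. By homogeneity, $f$ is continuously differentiable at the origin too. Integrating along segments gives global smoothness and strong convexity. ∎

**Proof of Lemma 3.** By (4), the Lipschitz constant of $H$ in the coordinate $c_\nu$ is at most the product of the gains on the path to $\nu$. For a node of height $j$, this product equals $k(20k)^{J-j}E_\nu\le NE_\nu$. Therefore

$$\sigma H\text{ is }mE_\nu\text{-Lipschitz in }c_\nu.\tag{7}$$

By (2), all $c\in\mathcal B$ satisfy $\|c\|\le3$ and $\sigma H(c)\le1$.

The constraint of $K$ indexed by $c$ describes a ball with center $-c$ and squared radius $R^2+\|c\|^2+2\sigma H(c)$. Its radius thus lies in $[R,R+1]$. It follows that $K$ is $(R+1)$-strongly convex and that $B_{R-3}(0)\subset K\subset B_R(0)$. Also $Re_o\in K$, because $c_o=0$ and $H\ge0$. Every $x\in\mathcal X$ has $x_o\le-R$. This proves the claims about $\mathcal X$.

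Let $\Psi$ equal $\sigma H$ on $\mathcal B$ and $+\infty$ elsewhere, and let $\Psi^*$ be its convex conjugate. Then

$$K=\{v:\tfrac12\|v\|^2+\Psi^*(v)\le\tfrac12R^2\},$$

and the origin is strictly feasible. The oracle answer corresponds to the maximizer $v$ of $\langle p,\cdot\rangle$ over $K$. Since $p\ne0$, the constraint is active at $v$, and the optimality conditions give $s>0$ and $c\in\partial\Psi^*(v)$ with $sp=v+c$.

This $c$ attains the maximum defining $\Psi^*(v)$. So $v$ lies on the boundary of the ball indexed by $c$, which gives $s\|p\|\in[R,R+1]$. Since $|\|p\|-R|\le39$ and $R>10^5$, we get $s\in[0.9,1.1]$.

By conjugacy, $v=sp-c\in\partial\Psi(c)$. Comparing with $\Psi(0)=0$ proves (c). The same inclusion says that

$$c=\arg\min_{c'\in\mathcal B}\ \tfrac12\|c'-sp\|^2+\sigma H(c').\tag{8}$$

If $|c_\nu|>s|p_\nu|$, then replacing $c_\nu$ by $sp_\nu$ would strictly improve (8). If $|c_\nu|<2$, then optimality in this coordinate and (7) give $|c_\nu-sp_\nu|\le m$. These two facts prove (a). Under the assumptions of (b), optimality in this coordinate gives $c_\nu=sp_\nu$. ∎

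## B. Controlling All Trajectories

**Proof of Proposition 4.** Write $x=rz$, so that $z\in V_t$. We use induction on the height.

An open leaf has label at least $t$. Hence $z_\nu=0$ and $p_\nu=\theta_G$, and Lemma 3(a) gives $S_\nu\ge s\theta_G-m$.

Now let $\nu\in G$ be an open node of height at least $2$, and let $G'$ be either of its child groups. By the definition of the labels, the last node of $G'$ is open. Since $k\delta=\beta/2$ and $3\beta^2\le\beta/2$, the induction hypothesis gives

$$S_{G'}\ge\max\{0,\ s\theta_{G'}-\beta\}.\tag{9}$$

We also claim that

$$|\bar z_{G'}|>10\ \text{ or }\ z_\nu\ge\tau_{G'}+2\quad\Longrightarrow\quad S_{G'}\ge s-\beta.\tag{10}$$

If $|\bar z_{G'}|>10$, then some $\nu'\in G'$ has $|z_{\nu'}|>10$. By (3),

$$|p_{\nu'}|\ge10(1-m/6)-6-9/8\ge2.$$

Lemma 3(a) gives $|c_{\nu'}|\ge s$, so $S_{G'}\ge s-k\delta$. If instead $|\bar z_{G'}|\le10$ and $z_\nu\ge\tau_{G'}+2$, then $\theta_{G'}=1$ and (9) applies. This proves (10).

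*Case 1: $z_\nu\ge5$.* By (10), $S_\nu\ge2S_U\ge2(s-\beta)\ge s\ge s\theta_G$.

In the other cases $z_\nu<5$, and then $\varphi'(z_\nu)+\zeta z_\nu\le6m$. Indeed, this expression is nonpositive for $z_\nu\le0$, and it equals $(m+\zeta)z_\nu$ on $[0,5]$. Combining (3), Lemma 3(a) and $6sm+m\le8m=\beta^2$, we obtain

$$S_\nu\ge s\theta_G-\beta^2+\underbrace{2\beta(2S_W-s\theta_W)}_{A_W}+\underbrace{(2S_U-s\theta_U)}_{A_U}.$$

By (9), we always have $A_W\ge-2\beta^2$ and $A_U\ge-\beta$.

*Case 2: $2\le z_\nu<5$.* By (10), $A_W\ge2\beta(s-2\beta)\ge\beta$. Hence $A_W+A_U\ge0$.

*Case 3: $z_\nu<2$.* If $|\bar z_U|\le10$, then $\theta_U=0$. Otherwise (10) gives $2S_U\ge s$. In both situations $A_U\ge0$, so $A_W+A_U\ge-2\beta^2$.

In all cases, $S_\nu\ge s\theta_G-3\beta^2$. ∎

**Proof of Proposition 5.** Let $\nu\in G$ have label greater than $t$. We must show that $v_\nu=0$.

Labels do not decrease from parent to child, so $z$ vanishes on $\nu$ and on all its descendants. All switches below $\nu$ are therefore zero. By (3) and Lemma 3(a), both $p$ and $c$ vanish on the proper descendants of $\nu$, and

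$$p_\nu=\theta_G,\qquad S_\nu=|c_\nu|\le s\theta_G<2.$$

Suppose that $\nu$ is the first node of $G$. Then $G$ is not the top group, whose first label is $0$. The parent of $\nu$ has the same label as $\nu$. Applying the previous paragraph to the parent gives $p_\nu=c_\nu=0$, so $v_\nu=0$.

Otherwise $\nu=\nu_b$ with $b\ge2$. Let $j$ be its height. Its predecessor is open, because $\ell(\nu_{b-1})+k^{j-1}=\ell(\nu)>t$. By Proposition 4 and $3\beta^2<\delta$,

$$S_{\nu_{b-1}}-(b-1)\delta>s\theta_G-b\delta\ge S_\nu-b\delta.$$

Small changes of $c_\nu$ thus change neither $S_G$ nor $H$. Lemma 3(b) gives $v_\nu=0$. ∎

## C. Proof of the Lower Bound

**Proof of Lemma 6.** Write $x^*=r_*z^*$ with $\|z^*\|=R$. By Lemma 2,

$$r_*^2(R^2/2-9R)\le f(x^*)\le f(x_0)=R^2/2,$$

so $r_*\le1.1$.

By optimality and uniqueness of linear minimizers, $x^*=\operatorname{LMO}(\nabla f(x^*))$. Let $p^*,s,c,v$ be the corresponding objects from Lemma 3. Since $c_o=0$, part (c) gives

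$$H(c)\le\frac{\langle v,c\rangle}\sigma=\frac{\langle x^*,c\rangle}{\Lambda\sigma}\le\frac{3.3R}{20R}=0.165.$$

Let $\nu$ be the last top node. Then $|c_\nu|\le H(c)+k\delta\le0.2$. By part (a),

$$|(\nabla f(x^*))_\nu|=r_*|p^*_\nu|\le\frac{1.1\,(0.2+m)}{0.9}\le\frac14.$$

Now let $x=rz\in\mathcal X\cap V_T$, so that $r\ge1$. Since $\ell(\nu)=(k-1)k^{J-1}\ge T$, the vector $z$ vanishes on $\nu$ and its descendants. By (3), $(\nabla f(x))_\nu=-r\le-1$.

We use the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), together with $\langle\nabla f(x^*),x-x^*\rangle\ge0$ and $E_\nu=1/k$:

$$f(x)-f(x^*)\ge\frac1{12}\|\nabla f(x)-\nabla f(x^*)\|^2\ge\frac1{12k}\cdot\frac9{16}\ge\frac1{24k}.\qquad∎$$

**Proof of Theorem 7.** Choose the smallest $J\ge1$ with $(k-1)k^{J-1}\ge T$. Then $k^{J-1}\le2T$. Since $\ln20<3$,

$$d\le1+2k(2k)^{J-1}\le9kT^{1+1/\log_2k},\qquad N\le40kT^{1+3/\ln k}.$$

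We have $x_0\in V_0$, and all query points are feasible, hence nonzero. By Proposition 5 and induction, $u_t\in V_t$ and $v_t\in V_{t+1}$ for all $t$. Thus $\hat x\in\mathcal X\cap V_T$, and Lemma 6 bounds its error below by $1/(24k)$.

The radius in Lemma 3 is

$$\alpha_0=\frac{20R(R+1)N}m=O(k^6N)=O\big(k^7T^{1+3/\ln k}\big).$$

Replace $\mathcal X$ and $x_0$ by their multiples by $\alpha/\alpha_0$, and replace $f$ by $Lf/6$. The new objective is $L$-smooth, and its strong convexity constant is at least $L/(6144k^2)\ge\mu$. Since $f$ is homogeneous of degree two, this scaling gives a bijection between the FW-type runs on the two instances. It multiplies all errors by $L\alpha^2/(6\alpha_0^2)$, which yields the stated bound. ∎

## D. Proofs of the Upper Bounds

### D.1 Common estimates

If the method stops at a point with gradient norm at most $\eta=\sqrt{2\mu\varepsilon}$, then strong convexity bounds its error by $\varepsilon$. We may therefore assume that all gradients used in step 2 have norm greater than $\eta$.

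Let $\Gamma=\max_{v\in\mathcal X}\langle\nabla f(x_0),x_0-v\rangle$. By step 1,

$$\Gamma\le\max_{v\in\mathcal X}\langle\nabla f(x_0)-\nabla f(x_{\mathrm{in}}),x_0-v\rangle\le4L\alpha^2.$$

Write $\hat x=\operatorname{LMO}(\nabla f(x_T))$ for the output. For the analysis only, redefine $v_t=x^*$ for $t\ge T$, and define $x_t$ by (5) for all $t\in\mathbb Z$. This leaves $x_0,\dots,x_T$ unchanged, and $x_t=x_0$ for $t<0$. Put

$$y_t=\nabla f(x_t),\quad y^*=\nabla f(x^*),\quad\tilde x_t=x_t-x^*,\quad\tilde y_t=y_t-y^*,\quad g_t=x^*-v_{t-1}.$$

Let $h(y)=\max_{v\in\mathcal X}\langle y,x^*-v\rangle$. Then $h\ge0$, $h(y^*)=0$, and $\langle g_t,y\rangle\le h(y)$ for all $t$ and $y$.

**The output.** Smoothness and convexity give $f(\hat x)-f(x^*)\le\frac L2\|\hat x-x_T\|^2$. By (1), $\|\hat x-x^*\|^2\le2\alpha h(y_T)/\eta$. Hence

$$f(\hat x)-f(x^*)\le\frac{2L\alpha}\eta h(y_T)+L\|\tilde x_T\|^2.\tag{11}$$

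**A sequence space.** We work in the Hilbert space of two-sided sequences with inner product $\langle u,u'\rangle_q=\sum_{t\in\mathbb Z}q^{-t}\langle u_t,u'_t\rangle$. The operator $(\mathsf Uu)_t=\sqrt q\,u_{t-1}$ is unitary. Let $\mathsf D=I-\sqrt q\,\mathsf U$, and define its real powers by the binomial series. Note that $\|\mathsf D^{-1}\|\le(1-\sqrt q)^{-1}\le2/(1-q)$.

The sequence $g$ is bounded and vanishes for $t>T$, so it belongs to this space. With $Q=(1-q)^{-1-a}$, equation (5) becomes

$$\tilde x=-Q^{-1}\mathsf D^{-1-a}g.\tag{12}$$

Thus $\tilde x$ and $\tilde y$ also belong to the space.

Let $e_t=h(y_t)-\langle g_t,y_t\rangle=\max_{v\in\mathcal X}\langle y_t,v_{t-1}-v\rangle$. For $t\le0$ we have $e_t=\Gamma$. If $v_{t-1}=\operatorname{LMO}(y')$ with $\|y'\|\ge\eta$, then (1) gives

$$e_t\le\alpha\Big(\|y_t\|-\frac{\langle y_t,y'\rangle}{\|y'\|}\Big)\le\frac\alpha{2\eta}\|y_t-y'\|^2.\tag{13}$$

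**Lemma 11.** *For $0<b\le1$,*

$$q^{-T}h(y_T)-\langle g,\mathsf D^b\tilde y\rangle_q\le\Gamma Q+\sum_{t=1}^Tq^{-t}e_t.$$

*Proof.* Write $(1-u)^b=1-\sum_{n\ge1}\lambda_nu^n$, where $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then

$$(\mathsf D^b\tilde y)_t=y_t-\sum_{n\ge1}\lambda_nq^ny_{t-n}-(1-q)^by^*.$$

Taking the inner product with $g_t$ gives

$$\langle g_t,(\mathsf D^b\tilde y)_t\rangle\ge h(y_t)-e_t-\sum_{n\ge1}\lambda_nq^nh(y_{t-n}).$$

Multiply by $q^{-t}$ and sum over $t\le T$. The term $q^{-t}h(y_t)$ receives the coefficient $1-\sum_{n=1}^{T-t}\lambda_n$, which is nonnegative and equals $1$ for $t=T$. Finally, $\sum_{t\le0}q^{-t}e_t=\Gamma/(1-q)\le\Gamma Q$. ∎

### D.2 Proof of Theorem 8

The assumptions give $a<1/2$ and $Q^2=2\kappa L\alpha^2/(\xi^2\varepsilon)\ge16\kappa$. In particular, $q\ge1/2$. Put $X=\mathsf D\tilde x$ and $Y=\mathsf D\tilde y$.

Expanding both sides and shifting the summation index shows that, for all sequences $u,u'$ in the space,

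$$\langle\mathsf Du,\mathsf Du'\rangle_q=q\sum_tq^{-t}\langle u_t-u_{t-1},u'_t-u'_{t-1}\rangle.\tag{14}$$

Consequently $\mu\|X\|_q\le\|Y\|_q\le L\|X\|_q$.

Differences $\Delta x$ of points and $\Delta y$ of their gradients satisfy $(L+\mu)\langle\Delta x,\Delta y\rangle\ge\mu L\|\Delta x\|^2+\|\Delta y\|^2$ (Nesterov, 2004, Theorem 2.1.12). By (14), the same inequality holds for $X$ and $Y$. Therefore

$$\langle X,Y\rangle_q\ge\frac{2\sqrt\kappa}{1+\kappa}\|X\|_q\|Y\|_q.$$

So the angle between $X$ and $Y$ is at most $\frac\pi2-2\arctan\kappa^{-1/2}$, unless both vanish.

The operator $\mathsf O=(\mathsf D^{-a})^*\mathsf D^a$ is obtained by applying the function $u\mapsto\exp\big(2ia\arg(1-\sqrt q\,u)\big)$ to $\mathsf U$. On the unit circle, $|\arg(1-\sqrt q\,u)|<\pi/2$. By the spectral theorem, $\mathsf O$ is an isometry and $\langle\mathsf OX,X\rangle_q\ge\cos(\pi a)\|X\|_q^2$. The triangle inequality for angles and (12) now give

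$$-\langle g,\mathsf D^{1-a}\tilde y\rangle_q=Q\langle\mathsf OX,Y\rangle_q\ge Q\xi\|X\|_q\|Y\|_q\ge\frac{2\alpha}\eta\|Y\|_q^2.$$

By (13) with $y'=y_{t-1}$, by (14), and since $q\ge1/2$, we have $\sum_{t=1}^Tq^{-t}e_t\le\frac\alpha\eta\|Y\|_q^2$. Lemma 11 with $b=1-a$ yields

$$q^{-T}h(y_T)+\frac\alpha\eta\|Y\|_q^2\le\Gamma Q.$$

In particular, $\|Y\|_q^2\le2L\Gamma/\xi$. Moreover,

$$\|\tilde x_T\|^2\le q^T\|\tilde x\|_q^2\le\frac{4Q^2q^T}{\mu^2}\|Y\|_q^2.$$

Substituting into (11), and using $\Gamma\le4L\alpha^2$ and $Q^2\ge16\kappa$, we get

$$f(\hat x)-f(x^*)\le\frac{9\kappa^2Q^2\Gamma}\xi\,q^T\le18\kappa Q^4q^T\varepsilon\le Q^7q^T\varepsilon\le\varepsilon.\qquad∎$$

### D.3 Proof of Proposition 9

Use (5) with $a=1$, $\eta=\sqrt{2\mu\varepsilon}$, $Q=132L\alpha/\eta$ and $q=1-Q^{-1/2}\ge1/2$. For $t<T$, perform the stopping test and the LMO call at

$$u_t=w_0x_t+\sum_{n\ge1}w_nv_{t-n}$$

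instead of $x_t$. The last round still uses $x_T$. This is a FW-type method, and the estimates of Section D.1 apply. Since $w_0=1/Q$, we have

$$x_t-u_{t-1}=-(g_t+\tilde x_{t-1})/Q\qquad(1\le t\le T).$$

Let $A$ be the Hessian of $f$, so that $\tilde y_t=A\tilde x_t$. Write $\langle u,u'\rangle_A=\langle u,Au'\rangle_q$. The operator $\mathsf U$ is unitary for this inner product as well. Put $X=\mathsf D\tilde x$ and $Z=\mathsf DX=-g/Q$. Then $\|\tilde x\|_A\le4Q\|Z\|_A$.

By (13) with $y'=\nabla f(u_{t-1})$,

$$\sum_{t=1}^Tq^{-t}e_t\le\frac{L\alpha}\eta\Big(\|Z\|_A^2+\frac{\|\tilde x\|_A^2}{qQ^2}\Big)\le\frac{33L\alpha}\eta\|Z\|_A^2=\frac Q4\|Z\|_A^2.$$

Also, $2\langle\mathsf DX,X\rangle_A=\|\mathsf DX\|_A^2+(1-q)\|X\|_A^2$. Hence

$$-\langle g,\mathsf D\tilde y\rangle_q=Q\langle\mathsf DX,X\rangle_A\ge\frac Q2\|Z\|_A^2.$$

Lemma 11 with $b=1$ gives $h(y_T)\le\Gamma Qq^T$ and $\|Z\|_A^2\le4\Gamma$. The latter implies $\|\tilde x_T\|^2\le64Q^2\Gamma q^T/\mu$. By (11) and $Q^2=8712\,\kappa L\alpha^2/\varepsilon$,

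$$f(\hat x)-f(x^*)\le65\kappa Q^2\Gamma q^T\le Q^4q^T\varepsilon.$$

Thus $T=\lceil4\sqrt Q\ln Q\rceil$ suffices. ∎
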